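# The Role of Update Aggressiveness in Reaching Sink Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Sink equilibria, the terminal strongly connected components of a game's better-reply graph, have been proposed as the long-run outcomes of learning. For the replicator dynamic this correspondence is false. We show that it holds exactly for another regularized learning rule: log-barrier follow-the-regularized-leader with bandit feedback, an integrated importance-weighted step, and a randomized learning rate that does not decay. In every finite game without ties, from any initialization with a density, the limit set of the joint policy is almost surely one sink equilibrium together with its edges. Every sink equilibrium occurs with positive probability. In weakly acyclic games the policies therefore converge to a pure Nash equilibrium, at a $t^{-1+o(1)}$ rate. The proof uses two facts: no action's probability decays faster than $1/t$, and the stochastic update preserves volume exactly. Together they give an entropy inequality that **forces all players to explore on the same time scale**.

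## 1 Introduction

Learning rules do not converge to Nash equilibria in general games, and describing what they do instead is a basic problem. Papadimitriou and Piliouras [21] proposed that the answer is given by the *sink equilibria* of [12]. These are the minimal sets of action profiles that no profitable unilateral deviation leaves.

The proposal has mostly been tested on the replicator dynamic, which is continuous-time follow-the-regularized-leader (FTRL) with entropy regularization. Each of its attractors contains a sink equilibrium, and the correspondence was conjectured to be one-to-one [3]. Biggar and Papadimitriou [2] refuted this conjecture and recovered the correspondence under an additional condition on payoffs. Hakim et al. [13] compute limit distributions over sinks for a full-information noisy model started at pure profiles.

For stochastic FTRL in general games, the known characterizations are local. Strict equilibria are stable [11], as are faces closed under better replies [4], and persistent noise drives play toward the boundary [6]. Global guarantees with bandit feedback rely on structure such as a potential or zero-sum payoffs [8, 14]. Weakly acyclic games can be solved by procedures that explicitly simulate better or best replies, using inertia and, for noisy rewards, estimation phases [1, 16]. To our knowledge, no regularized learning rule has been shown to have the sink equilibria as its limits in general games. We give such a rule.

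Our starting point is a result about one learner. Mei et al. [17], building on [18], showed that the success of on-policy natural policy gradient depends on how fast it commits to an action, and that unbounded variance is no obstacle. The dividing rate is $1/t$, and a value baseline places the update exactly on it. Related single-learner results appear in [7, 19].

We carry this idea to games. **First**, we prove that an update on the $1/t$ boundary has exactly the sink equilibria as its limit sets. There are two steps: **(i)** the entropy of the scores stays within a constant of its largest possible value; **(ii)** as a result, the players eventually make only better replies, and they make every available one. **Next**, we obtain global convergence, with a sharp exponent, in weakly acyclic games.

Several ingredients are borrowed. The log-barrier is a standard bandit regularizer [10]. Integrating an importance-weighted step is an idea of Karampatziakis and Langford [15]. Volume preservation is known for deterministic continuous-time FTRL [9, 20], and entropy as a measure of diffusive spreading goes back to Nash [22].

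Section 2 states the results, Section 3 explains the mechanism, and Section 4 concludes. All proofs are in the appendix.

## 2 On-policy Stochastic Regularized Learning in Games

There are $n$ players. Player $i$ has an action set $\mathcal A_i$ with $2\le|\mathcal A_i|\le K$, and $\mathcal A=\prod_i\mathcal A_i$ is the set of profiles.

**Assumption 1** (Bounded sampled reward). When $\sigma\in\mathcal A$ is played, a reward vector $x\in[0,1]^n$ is drawn from a law depending only on $\sigma$, with means $r_i(\sigma)\ge r_{\min}>0$.

Positivity can be arranged by replacing $x$ with $(1+x)/2$. Rewards may be deterministic, or correlated across players.

**Assumption 2** (No ties). If $\sigma\ne\sigma'$ differ only in player $i$'s action, then $r_i(\sigma)\ne r_i(\sigma')$.

**Definition 1** (Sink equilibrium). Draw an arc $\sigma\to\sigma'$ when the profiles differ only in player $i$'s action and $r_i(\sigma')>r_i(\sigma)$. A *sink equilibrium* is a strongly connected component $S$ with no outgoing arc. Viewing profiles as deterministic joint policies, its *skeleton* $[S]$ is the union of $S$ and the line segments along its arcs.

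Player $i$ keeps scores $\theta_i\in\mathbb R^{\mathcal A_i}$. For a regularizer $\Psi$, its policy $\pi_i$ is the maximizer in
$$\Phi(\theta_i)=\max_{\pi\in\Delta(\mathcal A_i)}\{\pi^\top\theta_i-\Psi(\pi)\},$$
so that $\pi_i=\nabla\Phi(\theta_i)$.

**Update 1** (FTRL with an integrated importance weight). Fix any $\eta>0$. In round $t$, each player $i$ independently does the following.

1. Sample $a\sim\pi_{i,t}$ and observe only its own reward $x_{i,t}$.
2. Draw a fresh rate $\eta_{i,t}$, equal to $0$ with probability $1/2$ and otherwise uniform on $[0,\eta]$.
3. Raise $\theta_i(a)$ until $\Phi(\theta_i)$ has increased by $\xi_{i,t}=\eta_{i,t}x_{i,t}$.

Step 3 solves $d\theta_i(a)/dv=1/\pi_i(a)$ for $0\le v\le\xi_{i,t}$. A single Euler step for this equation is the usual importance sampling update. The rule uses no clock, no phases and no added exploration.

### 2.1 Failure With an Aggressive Update

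With entropy regularization, Update 1 is a form of Cross's reinforcement rule. Its tendency to lock in is classical [5].

**Proposition 1.** Let $\Phi(\theta_i)=\log\sum_a e^{\theta_i(a)}$. For every profile $\sigma$, with positive probability $\pi_t\to\sigma$.

The unplayed actions lose probability exponentially fast, so even a strictly dominated action can be played forever.

### 2.2 Global Convergence With the Log-barrier

From now on $\Psi(\pi)=-\sum_a\log\pi(a)$. Then $\pi_i(a)=1/(\nu_i-\theta_i(a))$, where $\nu_i$ normalizes the policy. Put $\beta=K\eta$ and $C_0=e^\beta$.

**Lemma 1** (Automatic exploration). In one round, $1/\pi_i(b)$ increases by at most $\beta$, and $\pi_i(b)$ changes by a factor of at most $C_0$. The probability of an unsampled action does not increase.

We identify score vectors that differ by a constant for each player. The resulting space has dimension $d=\sum_i(|\mathcal A_i|-1)$. For any profile $\sigma$, the differences $\theta_i(\sigma_i)-\theta_i(b)$, $b\ne\sigma_i$, are coordinates on it. All these coordinate systems define the same Lebesgue measure, which we call *volume*.

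Let $P$ be the transition kernel of $\theta_t$. Let $F_{i,a}^{\xi}$ be the map in Step 3, and put $\eta_0=\eta r_{\min}/2$.

**Lemma 2** (Volume preservation). Volume is invariant under $P$. Moreover, there is $c>0$ such that for all $i,a$ and all measurable $\psi\ge0$,
$$P\psi(\theta)\ge c\,\psi(\theta)+c\,\pi_i(a)\int_0^{\eta_0}\psi(F_{i,a}^{\xi}\theta)\,d\xi. \tag{1}$$

Let $B_T$ be the set of scores at which every action has probability at least $1/T$. Its volume is at most $|\mathcal A|T^d$. Write $\operatorname{Ent}f=\int f\log f$. The next inequality is the main technical tool.

**Lemma 3** (Entropy progress). There is $C$ such that every bounded density $f$ supported in $B_T$ satisfies
$$\operatorname{Ent}f-\operatorname{Ent}(fP)\ \ge\ \frac{1}{CT}\left(\int f\log(T^df)-C\right).$$

Like the stochastic Łojasiewicz inequality of [17], this bounds one-step progress by a gap times an exploration coefficient. Here the gap measures how far $f$ is from being spread over $B_T$, and the coefficient is $1/T$.

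In the next three statements, the clock starts at some $t_0$, and $\theta_{t_0}$ has a bounded density supported in $B_{\beta t_0}$. By Lemmas 1 and 2, $\theta_t$ then has a bounded density $f_t$ supported in $B_{\beta t}$. Define
$$H_t=\int f_t\log\big((\beta t)^df_t\big).$$
Constants, and the meaning of "large $t$", may depend on the game, on $\eta$, and on an upper bound for $H_{t_0}$. They do not otherwise depend on the start.

Call $\theta_t$ *$\varepsilon$-balanced at $\sigma$* if every action not used in $\sigma$ has probability at most $1/(\varepsilon t)$. All such actions then have probabilities of order $1/t$.

**Corollary 1** (Common time scale). For all $t\ge t_0$, $M>1$ and $\varepsilon\in(0,1)$,
$$\Pr\big((\beta t)^df_t(\theta_t)>M\big)\le\frac C{\log M}, \tag{2}$$
$$\Pr(\theta_t\text{ is not }\varepsilon\text{-balanced at any profile})\le\frac C{\log(1/\varepsilon)}. \tag{3}$$

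Bound (2) rules out simultaneous switches and switches against an arc.

**Lemma 4** (Only better replies). For all large $t\ge t_0$, with probability at least $1-C/\log t$, there are profiles $(\hat\sigma_s)_{s\ge t}$ such that:

1. either $\hat\sigma_{s+1}=\hat\sigma_s$ or $\hat\sigma_s\to\hat\sigma_{s+1}$;
2. $\hat\sigma_s=\sigma$ whenever every action outside $\sigma$ has probability below $s^{-1/4}$;
3. the distance from $\pi_s$ to the union of $\hat\sigma_s$ and the segments along its outgoing arcs tends to $0$.

From a balanced state, any outgoing arc can be the next one taken. Distances between policies are measured in the maximum norm.

**Lemma 5** (Every better reply). Fix an arc $\sigma\to\sigma'$, $\varepsilon>0$ and $\alpha\in(0,\eta_0]$. There are $\varepsilon',c'>0$ with the following property for all large $t$. If $\theta_t$ is $\varepsilon$-balanced at $\sigma$, then with conditional probability at least $c'$ the policy subsequently passes within $3\alpha$ of every point of the segment from $\sigma$ to $\sigma'$, and the scores become $\varepsilon'$-balanced at $\sigma'$.

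Combining these lemmas gives the main result.

**Theorem 1** (Limit sets are sink equilibria). Under Assumptions 1 and 2, run Update 1 with the log-barrier, any $\eta>0$, and any initial distribution that has a density.

1. Almost surely, the set of limit points of $(\pi_t)$ equals $[S]$ for some random sink equilibrium $S$.
2. Every sink equilibrium occurs with positive probability.

### 2.3 Weakly Acyclic Games

A game is *weakly acyclic* if every profile has a directed path to a pure Nash equilibrium. Equivalently, all its sink equilibria are singletons. The class includes ordinal potential games and dominance-solvable games, and it allows better-reply cycles.

**Theorem 2** (Almost sure global convergence rate). In the setting of Theorem 1, suppose the game is weakly acyclic. Almost surely, $\pi_t$ converges to a random pure Nash equilibrium $\sigma$. For every $i$ and $b\ne\sigma_i$, with $\Delta=r_i(\sigma)-r_i(b,\sigma_{-i})$,
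$$\pi_{i,t}(b)=t^{-1+o(1)},\qquad \sum_{s\le t}\pi_{i,s}(b)=\frac{4+o(1)}{\eta\Delta}\log t.$$

## 3 Understanding Aggressiveness in Games

### 3.1 The Update Keeps Its Regret Guarantee

The convergence above is compatible with the usual guarantee of a constant-rate bandit algorithm against arbitrary opponents.

**Proposition 2** (Regret). Let one player with $K$ actions use the log-barrier update. Suppose the reward vectors $x_t\in[0,1]^K$ may depend on the past, but not on its current action or rate. For a fixed start, put $z_1=\max_b1/\pi_1(b)$. For every action $a$,
$$\mathbb E\sum_{t=1}^T\big(x_t(a)-x_t(a_t)\big)\le\frac{\eta T}3+\frac4\eta\big(z_1+K\log(z_1+\beta T)\big).$$

### 3.2 Why the Rate Is $1/t$

The rest of this section is intuition and is not used in the proofs. Suppose an action has probability about $t^{-p}$ during rounds $t$ to $2t$.

If $p>1$, the action is usually not sampled at all. If $p<1$, its importance sampling noise is of order $t^{(1+p)/2}$. This is negligible next to the drift, which is of order $t$, so the scores follow the deterministic dynamics and inherit their traps.

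At $p=1$, noise and drift have the same order at every time scale. The unbounded variance that is harmless in [17] now lets each profitable deviation occur with constant probability.

### 3.3 How Volume Breaks a Vicious Circle

A lower bound of order $1/t$ on exploration is not enough in a game. Two players could chase each other around a fast cycle, with each switch prompting the next. A third player, who has a profitable exit at only one profile of the cycle, would then see only averaged payoffs.

Fast cycling requires some score differences to be much smaller than $t$. Such states fill a vanishing fraction of $B_{\beta t}$, and Corollary 1 shows that the scores cannot concentrate there. The cycle must slow down until the third player can respond to individual profiles.

## 4 Conclusion

An on-policy update that commits at rate $1/t$ and preserves volume realizes the sink equilibria of every finite game without ties.

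Three questions remain. *First*, our proof needs the integrated step and the randomized rate, and it does not cover the explicit log-barrier update. *Second*, we do not treat ties, along which the drift used in Lemma 5 vanishes. *Finally*, the results are asymptotic, and we give no useful bound on the time needed to enter a sink.

# Appendix

Appendix A treats the update, Appendix B the entropy inequality, Appendix C global convergence, and Appendix D regret. The positive constants $c,C$ may change from line to line.

## A Proofs for the Update

**Proof of Proposition 1.** The step multiplies the probability of every unsampled action by $e^{-\xi_{i,t}}$. The probability of playing $\sigma$ forever is therefore
$$\mathbb E\prod_{t\ge1}\prod_i\Big(1-(1-\pi_{i,1}(\sigma_i))\,e^{-\sum_{s<t}\xi_{i,s}}\Big),$$
where the vectors $\xi_s$ are i.i.d. with their law given $\sigma$. Their coordinates have positive means, so the sums in the exponent grow linearly almost surely. Hence the product is positive, and $\pi_t\to\sigma$ almost surely on the event that $\sigma$ is played forever. ∎

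**Proof of Lemma 1.** Drop the player index. Raise $u=\theta(a)$ with the other scores fixed, and put $v=\Phi(\theta)$, so that $dv=\pi(a)\,du$. Differentiating $\sum_b1/(\nu-\theta(b))=1$ gives $d\nu/du=\pi(a)^2/\|\pi\|_2^2$. Therefore
$$\frac{d}{dv}\frac1{\pi(b)}=\frac{\pi(a)}{\|\pi\|_2^2}\quad(b\ne a),\qquad \frac d{dv}\log\pi(a)=1-\frac{\pi(a)^2}{\|\pi\|_2^2}. \tag{4}$$
The first derivative lies between $\pi(a)$ and $\min\{K,1/\pi(a)\}$. The second lies in $[0,1]$. Integrating over a length $\xi\le\eta$ proves all three claims. ∎

Call a player's highest-scoring action its *leader*. Leaders are unique outside a set of volume zero. The *gap* of an action is the leader's score minus its own. A leader has probability at least $1/K$, so
$$1+\operatorname{gap}(b)\le1/\pi_i(b)\le K+\operatorname{gap}(b). \tag{5}$$

The set $\mathcal C_\sigma$ on which the leaders form $\sigma$ is the positive orthant in the $d$ gap coordinates. By (5), for $j=0,1,2$,
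$$\operatorname{vol}\{\theta\in B_T:\text{at least }j\text{ non-leading actions have probability}\ge1/R\}\le CR^jT^{d-j}. \tag{6}$$

**Proof of Lemma 2.** *First part.* Consider a line along which only $u=\theta_i(a)$ varies. By (5), $\int\pi_i(a)\,du$ diverges at both ends, so $v=\Phi(\theta_i)$ parametrizes the line by all of $\mathbb R$. The map $F_{i,a}^\xi$ is translation by $\xi$ in $v$. It preserves $dv=\pi_i(a)\,du$, and hence preserves $\pi_i(a)\,d\theta_i$.

Given the played profile $\sigma$, the law of $(\xi_1,\dots,\xi_n)$ does not depend on $\theta$. Thus, for $\psi\ge0$,
$$\begin{aligned}\int P\psi\,d\theta&=\sum_\sigma\mathbb E_{\xi\mid\sigma}\int\psi\big((F_{i,\sigma_i}^{\xi_i}\theta_i)_i\big)\prod_i\pi_i(\sigma_i)\,d\theta\\&=\sum_\sigma\int\psi(\theta)\prod_i\pi_i(\sigma_i)\,d\theta=\int\psi\,d\theta.\end{aligned}$$

*Second part.* With probability $2^{-n}$ all rates vanish, which gives the first term of (1). With probability $2^{-n}\pi_i(a)$, only player $i$ has a nonzero rate and it samples $a$. Given any profile, $x_i\ge r_{\min}/2$ with probability at least $r_{\min}/2$. Given such a reward and a nonzero rate, $\xi_i$ has density at least $1/\eta$ on $[0,\eta_0]$. This gives the second term. ∎

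## B Proofs for the Entropy Inequality

**Proof of Lemma 3.** Let $g=fP$, which is a bounded density with bounded support. Define
$$\phi(x,y)=x\log(x/y)-x+y.$$
This function is convex in $y$ and satisfies
$$\phi(x,y)\ge(\sqrt x-\sqrt y)^2,\qquad \phi(x,y)\ge x\log^+\frac{x}{ey}.$$
Invariance gives $\int Pg=1$. Expanding $\phi$ then yields
$$\mathcal D:=\operatorname{Ent}f-\operatorname{Ent}g=\int d\theta\int P(\theta,d\theta')\,\phi(f(\theta),g(\theta')). \tag{7}$$

Fix $i,a$, and a line $\ell$ along which only $u=\theta_i(a)$ varies. Write $p=\pi_i(a)$ and use the coordinate $v$ with $dv=p\,du$. Set
$$\mathcal D(\ell)=\int\phi(f(v),g(v))\,dv+\frac1{\eta_0}\int_0^{\eta_0}\!\!\int\phi(f(v),g(v+\xi))\,dv\,d\xi.$$
By (1), (7) and $p\le1$, integration over the parallel lines gives $\int\mathcal D(\ell)\,d\ell\le C\mathcal D$.

Let $\ell^-=\{v<v_0\}$ be the half-line on which $a$ is not the leader. Put
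$$m=\int_\ell g\,du,\qquad m^-=\int_{\ell^-}f\,du.$$
Only lines with $m^->0$ matter. For almost all of them $m>0$, because $g\ge cf$.

*Step 1: fine scales.* By (4), $p$ grows by a factor of at most $e^{\eta_0}$ on $[v,v+\eta_0]$. With $C_1=e^{\eta_0}/\eta_0$, this gives
$$\frac1{\eta_0}\int_0^{\eta_0}g(v+\xi)\,d\xi\le C_1p(v)\,m.$$
Apply Jensen's inequality to the second term of $\mathcal D(\ell)$. Since $p\ge1/T$ on the support of $f$,
$$\int_\ell f\log^+\frac f{eC_1pm}\,du\le T\,\mathcal D(\ell). \tag{8}$$

*Step 2: coarse scales.* By averaging, there is $h\in[\eta_0/2,\eta_0]$ such that
$$\int\big(\sqrt{f(v-h)}-\sqrt{g(v)}\big)^2dv\le2\mathcal D(\ell).$$
Put $q(v)=\sqrt{f(v)}-\sqrt{f(v-h)}$. Using also the first term of $\mathcal D(\ell)$, we get $\int q^2\,dv\le6\mathcal D(\ell)$.

Let $w(v)=\log(Tp(v))$. On $\ell^-$, another action has probability at least $p$, so (4) gives $w'\ge1/2$. Also $f=0$ wherever $w<0$. Take $v<v_0$ with $w(v)\ge0$, and telescope backward in steps of $h$ until $w$ is negative. There are at most $1+2w(v)/h$ steps, so Cauchy–Schwarz gives
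$$f(v)\le\Big(1+\frac{2w(v)}h\Big)\sum_{j\ge0}q(v-jh)^2.$$
Since $du=Te^{-w}dv$, exchanging sum and integral gives
$$\int_{\ell^-}fw\,du\le T\int q(v)^2\sum_j\Big(1+\frac{2w_j}h\Big)w_je^{-w_j}\,dv.$$
Here $w_j=w(v+jh)$, and the sum is over $j\ge0$ with $v+jh<v_0$ and $w_j\ge0$. These values are at least $h/2\ge\eta_0/4$ apart, so the sum is bounded by a constant. Hence
$$\int_{\ell^-}f\log(Tp)\,du\le CT\,\mathcal D(\ell). \tag{9}$$

Add (8), (9) and the elementary bound $m^-\log(eC_1m/m^-)\le C_1m$. The result is
$$\int_{\ell^-}f\log\frac{Tf}{m^-}\,du\le CT\,\mathcal D(\ell)+C_1m. \tag{10}$$

*Step 3: combining coordinates.* Condition $f$ on an orthant $\mathcal C_\sigma$ of positive mass. For $a\ne\sigma_i$, each line in direction $(i,a)$ that meets $\mathcal C_\sigma$ does so exactly in its half-line $\ell^-$. The conditional density of this gap, given the other gaps, is therefore $f/m^-_{i,a}$.

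The differential entropy of a vector is at least the sum of the entropies of each coordinate given all the others. Also, the conditioned density is at least $f$ on $\mathcal C_\sigma$. Thus
$$\int_{\mathcal C_\sigma}f\log(T^df)\le\sum_i\sum_{a\ne\sigma_i}\int_{\mathcal C_\sigma}f\log\frac{Tf}{m^-_{i,a}}.$$
Sum over $\sigma$. In each direction, almost every half-line $\ell^-$ occurs exactly once. By (10) and $\int m\,d\ell=1$,
$$\int f\log(T^df)\le CT\mathcal D+C.\qquad∎$$

**Proof of Corollary 1.** Lemma 3 gives, for some $C\ge1$,
$$H_{t+1}\le H_t+\frac dt-\frac{H_t-C}{Ct}.$$
By induction, $H_t\le\max\{H_{t_0},C(d+1)\}$.

Write $\rho_t=(\beta t)^df_t$. Since $\rho\log^-\rho\le1/e$ and $\operatorname{vol}B_T\le|\mathcal A|T^d$,
$$\mathbb E\log^+\rho_t(\theta_t)\le H_t+|\mathcal A|/e\le C.$$
Markov's inequality proves (2).

If $\theta_t$ is not $\varepsilon$-balanced at any profile, some non-leading action has probability above $1/(\varepsilon t)$. By (2) and (6), this event has probability at most $C/\log M+CM\varepsilon$. Taking $M=\varepsilon^{-1/2}$ proves (3). ∎

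## C Proofs for Global Convergence

We first compute the progress and noise of a rarely played action.

**Lemma 6** (Drift). Let $\sigma'=(b,\sigma_{-i})$ with $b\ne\sigma_i$, and put $\Delta=r_i(\sigma)-r_i(\sigma')$. Suppose the current joint policy plays $\sigma$ with probability at least $1-\delta$, where $\delta\le1/2$. Let $z=1/\pi_i(b)$, let $z'$ be its next value, and put $\zeta=\log(z'/z)$. Then
$$\mathbb E\zeta=\frac{\eta\Delta/4+O(\delta)}z,\qquad \mathbb E\zeta^2\le\frac Cz. \tag{11}$$
Consequently, there are $\lambda\in(0,1)$ and $\delta_0,c>0$ such that, whenever $\delta\le\delta_0$:

- **(a)** if $\Delta>0$, then $\mathbb E(z')^{-\lambda}\le z^{-\lambda}$ and $\mathbb Ez'\ge z+c$;
- **(b)** if $\Delta<0$, then $\mathbb E(z')^{\lambda}\le z^\lambda-cz^{\lambda-1}$.

All these statements remain true when the played profile is conditioned to lie in $\{\sigma,\sigma'\}$.

*Proof.* We have $1/z\le\delta$ and $\mathbb E\eta_{i,t}=\eta/4$. By (4), there are three cases.

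- Player $i$ samples $b$, with probability $1/z$. Then $\zeta=-\xi_i(1+O(\delta))$, and $\xi_i$ has conditional mean $\eta r_i(\sigma')/4+O(\delta)$.
- It samples $\sigma_i$, with probability $1-O(\delta)$. Then $\zeta=\xi_i(1+O(\delta))/z$, and $\xi_i$ has conditional mean $\eta r_i(\sigma)/4+O(\delta)$.
- It samples another action, with probability at most $\delta$. Then $0\le\zeta\le\beta/z$.

This proves (11). Conditioning on $\{\sigma,\sigma'\}$ removes the third case and changes the other two probabilities by factors $1+O(\delta)$, so (11) still holds.

Since $|\zeta|\le\beta$, for $|\mu|\le1$ we have
$$\mathbb E(z')^\mu-z^\mu=z^{\mu-1}\Big(\mu\big(\eta\Delta/4+O(\delta)\big)+O(\mu^2)\Big).$$
Also $\mathbb Ez'-z\ge z\,\mathbb E\zeta$. By Assumption 2, $|\Delta|$ is bounded away from zero. Take $\mu=\pm\lambda$, with $\lambda$ and $\delta_0$ small. ∎

**Proof of Lemma 4.** Put $\kappa=\lambda/(16(d+1))$. We first treat one block of rounds $[t,t']$, where $t'=\lceil t^{1+\kappa}\rceil$.

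Let $R=t^{1/4}$. Call an action *active* if its probability is at least $1/R$, and let $A_s$ be the set of profiles made of active actions at time $s$.

Let $E=\{(\beta t)^df_t(\theta_t)\le t^\kappa\}$. By (2), $\Pr(E^c)\le C/\log t$. By Lemma 2, for every $s\in[t,t']$ the measure $\Pr(E,\ \theta_s\in\cdot)$ has density at most $Ct^{\kappa-d}$. It is supported in $B_{\beta t'}$. We bound three bad events, each intersected with $E$.

*First event: a non-leading action is active at time $t$.* By (6), its probability is at most $Ct^{\kappa-3/4}$.

*Second event: at some time in the block, two non-leading actions have probability at least $1/(C_0R)$.* By (6), its probability is at most
$$Ct'\,t^{\kappa-d}R^2(t')^{d-2}\le Ct^{\kappa d-1/2}.$$

*Third event: a reversal.* An *entrance* is a step in the block with $A_s=\{\sigma\}$ and $A_{s+1}=\{\sigma,\sigma'\}$, where $\sigma'=(b,\sigma_{-i})$ and $r_i(\sigma')<r_i(\sigma)$. After an entrance, follow $z=1/\pi_i(b)$ until the active set changes again or $z\le\sqrt R$. The entrance is a *reversal* if $z\le\sqrt R$ at that time.

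By Lemma 1, an entrance requires sampling a non-leading action whose probability lies in $[1/(C_0R),1/R)$. By (6), the expected number of entrances on $E$ is at most
$$Ct'\,t^{\kappa-d}\,R\,(t')^{d-1}\cdot\frac1R\le Ct^{\kappa(d+1)}.$$
Just after an entrance, $z\ge R/C_0$. Until we stop, $\sigma$ has probability at least $1-nK/\sqrt R$. For large $t$, Lemma 6(a) therefore makes the stopped process $z^{-\lambda}$ a supermartingale. Each entrance is a reversal with conditional probability at most $(C_0/\sqrt R)^\lambda$. The third event thus has probability at most
$$Ct^{\kappa(d+1)-\lambda/8}=Ct^{-\lambda/16}.$$

Altogether, some bad event occurs in the block with probability at most $C/\log t$. Suppose none occurs.

At each time $s<t'$ in the block, the actions with probability at least $1/(C_0R)$ span one profile or two adjacent profiles. By Lemma 1, this set contains both $A_s$ and $A_{s+1}$. The leaders at time $s$ are still active at time $s+1$, since $R\ge KC_0$. Thus $A_s$ starts as a single profile. It can change only from a profile to an edge containing it, or from an edge to one of its endpoints.

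Let $\hat\sigma_s$ be the profile in the most recent singleton $A_s$. If an edge is entered against its arc, the absence of reversals keeps the new action's probability below $1/\sqrt R$. The active set can then only return to the profile it came from. Hence $\hat\sigma_s$ moves only along arcs. Moreover, $\pi_s$ is within $C/\sqrt R$ of $\hat\sigma_s$ or of a segment along an outgoing arc. Property 2 holds because $s^{-1/4}\le1/R$.

Finally, use consecutive blocks, each starting where the previous one ends. The logarithms of their starting times grow geometrically, so the bad probabilities sum to at most $C/\log t$. At a common endpoint, the absence of the first bad event for the later block makes the two definitions of $\hat\sigma$ agree. ∎

**Proof of Lemma 5.** Let player $i$ change from $a=\sigma_i$ to $b=\sigma_i'$. Let $Q$ be the law of the process in which, from round $t$ on, each played profile is conditioned to lie in $\{\sigma,\sigma'\}$.

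By Lemma 1, every action outside these two profiles keeps probability at most $1/(\varepsilon t)$ under $Q$. For any fixed integer $M$ and any event $G$ determined by the next $Mt$ rounds, it follows that
$$\Pr(G\mid\theta_t)\ge\Big(1-\frac{nK}{\varepsilon t}\Big)^{Mt}Q(G). \tag{12}$$
The prefactor is bounded away from zero for large $t$. It suffices to work under $Q$ for $O(t)$ rounds.

Put $L=\max\{2/\delta_0,C_0/\alpha\}$. Take $t$ so large that $\varepsilon t\ge L$ and $nK/(\varepsilon t)\le\min\{\delta_0/2,\alpha\}$. Then Lemma 6 applies at $\sigma$ whenever $1/\pi_i(b)\ge L$, and at $\sigma'$ whenever $1/\pi_i(a)\ge L$.

*First phase.* Let $z=1/\pi_i(b)$, and let $\tau$ be the number of rounds until $z<L$. Initially $z\le\beta t$, and $z\le\beta(1+M_1)t$ for the next $M_1t$ rounds. Lemma 6(b) gives
$$c\,\big(\beta(1+M_1)t\big)^{\lambda-1}\,\mathbb E_Q\min\{\tau,M_1t\}\le(\beta t)^\lambda.$$
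Thus $Q(\tau>M_1t)\le C(1+M_1)^{1-\lambda}/M_1\le1/2$ for a large constant $M_1$. When the phase ends,
$$1/L<\pi_i(b)\le C_0/L\le\alpha.$$

*Second phase.* Require that in consecutive rounds $\sigma'$ is played and $\xi_i\in[\alpha/2,\alpha]$. As in the proof of (1), each such round has probability at least $c\alpha/L$. By (4), it increases $\pi_i(b)$ by an amount in $[0,\alpha]$ and increases $1/\pi_i(a)$ by at least $\alpha/(2L)$.

After a bounded number of these rounds, $1/\pi_i(a)\ge4^{1/\lambda}L$. Meanwhile $\pi_i(b)$ has moved from at most $\alpha$ to at least $1-2\alpha$, in steps of at most $\alpha$. The actions outside $\sigma,\sigma'$ have total probability at most $\alpha$. The policy has therefore passed within $3\alpha$ of every point of the segment.

*Third phase.* Now let $z=1/\pi_i(a)$, and stop when $z<L$ or $z\ge t$. Apply Lemma 6(a) at $\sigma'$. The supermartingale $z^{-\lambda}$ shows that the first exit has probability at most $1/4$. The positive drift of $z$ bounds the expected duration by $(t+\beta)/c$. Hence, for a large constant $M_2$, with probability at least $1/2$ we reach $z\ge t$ within $M_2t$ rounds.

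The three phases succeed within $Mt$ rounds with probability bounded away from zero, for some constant $M$. At the end, every action outside $\sigma'$ has probability at most $1/(\min\{\varepsilon,1\}t)$. Take $\varepsilon'=\min\{\varepsilon,1\}/(M+1)$ and apply (12). ∎

**Proof of Theorem 1.** *First part.* An initial density is a countable mixture of bounded densities with bounded support. The chain is time-homogeneous, so we may relabel the initial time. It therefore suffices to treat the starts considered in Section 2.2.

Let $W$ be the random set of profiles at which $\theta_t$ is $\varepsilon$-balanced infinitely often, for some $\varepsilon>0$. By (3) and the reverse Fatou lemma,
$$\Pr(W\ne\emptyset)\ge1-C/\log(1/\varepsilon)$$
for every $\varepsilon\in(0,1)$. Thus $W$ is almost surely nonempty.

Fix an arc $\sigma\to\sigma'$, rational $\varepsilon$ and $\alpha$, and a time $t_1$. Let $G$ be the event that the passage described in Lemma 5 occurs after $t_1$. If $\theta_t$ is $\varepsilon$-balanced at $\sigma$ infinitely often, the conditional probability of $G$ given the past is at least $c'$ infinitely often. By Lévy's zero–one law, $G$ then occurs almost surely.

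Taking countable intersections, we find that $W$ is closed under arcs. We also find that every segment along an arc leaving a profile of $W$ consists of limit points. A nonempty set closed under arcs contains a sink equilibrium $S$, so the limit set contains $[S]$.

By Lemma 4, almost surely the walk $\hat\sigma_s$ exists from some time on. Since $S\subseteq W$, property 2 shows that it visits $S$. By property 1 it never leaves. By property 3, every limit point lies in $[S]$.

*Second part.* Fix a sink equilibrium $S$ and $\sigma\in S$. Consider an auxiliary start at a large time $t_0$, uniform on the part of $\mathcal C_\sigma$ where all gaps lie in $[\beta t_0/4,\beta t_0/2]$. By (5), this set lies in $B_{\beta t_0}$. Its entropy gap is $H_{t_0}=d\log4$, which does not depend on $t_0$.

For large $t_0$, Lemma 4 gives, with positive probability, a walk that starts at $\sigma$ and hence stays in $S$. By the first part, the limit set is then $[S]$. Therefore the set $U$ of initial points from which $[S]$ has positive probability has positive volume.

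It remains to reach $U$ from an arbitrary $\theta$. Lift $U$ to $\prod_i\mathbb R^{\mathcal A_i}$. The lift is invariant under adding constants to each player's scores. Hence it meets the set of points that exceed $\theta$ in every coordinate in positive Lebesgue measure.

By (1), the chain can raise the scores one after another, each by any number of steps that are uniform on $[0,\eta_0]$ in the coordinate $v$. Mixing over these numbers, each successive score increment has a conditional density that is positive on $(0,\infty)$. By Fubini's theorem, the chain hits $U$ with positive probability. The Markov property completes the proof. ∎

**Proof of Theorem 2.** Convergence follows from Theorem 1. Work on the event that the limit is $\sigma$, so that $\Delta>0$. Put $z_t=1/\pi_{i,t}(b)$ and $V_t=\sum_{s<t}1/z_s$. By Lemma 1, $z_t=O(t)$, so $V_t\to\infty$.

At every state, the increment of $\log z_t$ has absolute value at most $\eta$ if $b$ is sampled, and at most $\beta/z_t$ otherwise. The conditional variances therefore sum to at most $CV_t$. By the martingale strong law, the cumulative noise is $o(V_t)$. With $\gamma=\eta\Delta/4$, equation (11) gives
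$$\log z_t=(\gamma+o(1))V_t.$$

Since $z_t=O(t)$, this yields $V_t\le(1+o(1))\log t/\gamma$. For any $\gamma'>\gamma$, eventually $V_{t+1}-V_t\ge e^{-\gamma'V_t}$. Then $e^{\gamma'V_t}$ increases by at least $\gamma'$ per round, so $V_t\ge\log t/\gamma'-O(1)$. Hence $V_t\sim\log t/\gamma$ and $\log z_t\sim\log t$. ∎

## D Proof of the Regret Bound

**Proof of Proposition 2.** Substituting $\theta(b)=\nu-1/\pi(b)$ in the definition of $\Phi$ gives
$$\Phi(\theta)-\theta(a)=\frac1{\pi(a)}-K+\sum_b\log\pi(b).$$
By the update and Lemma 1,
$$\sum_{t=1}^T\xi_t=\Phi(\theta_{T+1})-\Phi(\theta_1)\ge\theta_{T+1}(a)-\theta_1(a)-z_1-K\log(z_1+\beta T).$$

By (4), sampling $a$ raises its score by at least
$$\frac{1-e^{-\xi_t}}{\pi_t(a)}\ge\frac{\xi_t-\xi_t^2/2}{\pi_t(a)}.$$
The rate has mean $\eta/4$ and second moment $\eta^2/6$. The conditional mean increase of $\theta_t(a)$ is therefore at least $\eta x_t(a)/4-\eta^2/12$. Finally, $\mathbb E\xi_t=(\eta/4)\,\mathbb Ex_t(a_t)$. Taking expectations and dividing by $\eta/4$ proves the bound. ∎
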